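# A Backward-Step Proof of the Logarithmic-Norm Tracking Bound for Event-Triggered Directed Robot Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the stability theorem of Pabon, Cardona, Ospina, Calderon and Mojica-Nava for event-triggered single-integrator robots on a weighted digraph. If the network matrix has negative logarithmic norm, the reference has bounded speed, and the threshold is positive, continuous and bounded, then the disagreement approaches a ball of explicit radius. Since the inputs are held between events, every sufficiently short piece of motion is exactly a backward Euler step. We apply the triangle inequality to one such step, taken where the disagreement minus its proposed bound is largest. The proof uses no matrix exponential, no derivative of a norm, and no Grönwall or comparison lemma. We recover the original constants and correct the transient estimate for decreasing thresholds.

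## I. INTRODUCTION

A robot team can save communication if each member reports its position only after moving a prescribed distance. The robots then steer with outdated data, and one must bound the resulting error.

Seyboth, Dimarogonas and Johansson [2] studied such broadcasts for average consensus. Leader-following on digraphs is treated in [3] with a quadratic Lyapunov function, and in [4] with a prescribed-performance controller. In this note we consider the controller of Pabon et al. [1]. Their Theorem 1 shows that a negative logarithmic norm drives the team to a ball around a moving reference, with no need for weight balance.

The proof in [1] solves the error equation by variation of constants, then invokes the inequality $\|e^{\mathbf At}\|\le e^{\mu(\mathbf A)t}$ of Dahlquist and Lozinskii [5], [6]. The shortest alternative we know bounds a Dini derivative of the norm of the error and then applies a comparison lemma. That route goes back to Coppel [7] and to Desoer and Haneda [8]; see [9, Lemmas 12–13 and Theorem 37] for a current account. In contrast to both, we work from the definition of the logarithmic norm and inspect a single instant.

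The estimate we obtain is of the known type in [8], [9], and our two devices are classical. The link between logarithmic norms and backward Euler steps appears in [8], [10]. Arguing at an extremal time is standard in the theory of differential inequalities [11]. The simplification comes from combining them for a held input, where the backward step is exact.

This note makes three contributions. First, we prove the theorem of [1] with its constants, under the three hypotheses listed in the abstract, and we show that events do not accumulate. Second, we settle how its conclusion must be read. Its "asymptotic stability" means approach to a ball, as in the original proof, because exact convergence can fail. Its transient bound needs a correction when the threshold decreases. Finally, the same argument in a weighted norm gives tracking, with other constants, when the logarithmic-norm hypothesis is replaced by reachability of every follower from the leader.

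*Notation:* Vectors and matrices are bold, $\mathbf 1$ is the all-ones vector in $\mathbb R^n$, and $\otimes$ is the Kronecker product. Unless marked otherwise, $\|\cdot\|$ is the Euclidean norm or its induced matrix norm. The logarithmic norm $\mu(\mathbf A)$ is defined by

$$
\|\mathbf I+h\mathbf A\|=1+h\,\mu(\mathbf A)+o(h),\qquad h\downarrow0. \tag{1}
$$

## II. PRELIMINARIES AND PROBLEM STATEMENT

*a) Graph Theory:* There are $n$ followers. The edge from $j$ to $i$ has weight $w_{ij}\ge0$, where zero means no edge and $w_{ii}=0$. The in-degree Laplacian is given by $(\mathbf L\mathbf v)_i=\sum_jw_{ij}(v_i-v_j)$, so $\mathbf L\mathbf 1=\mathbf 0$. Let $m_i=1$ if follower $i$ hears the leader and $m_i=0$ otherwise. For a gain $\alpha>0$ and a state dimension $p$, put

$$
\mathbf M=\operatorname{diag}(m_i),\qquad \mathbf H=\mathbf L+\alpha\mathbf M,\qquad \mathbf A=-\mathbf H\otimes\mathbf I_p .
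$$

*b) System Model:* Follower $i$ obeys $\dot{\mathbf x}_i=\mathbf u_i$ in $\mathbb R^p$. The leader's trajectory satisfies

$$
\|\mathbf x_L(t)-\mathbf x_L(s)\|\le c_r|t-s|. \tag{2}
$$

This includes the hypothesis $\|\dot{\mathbf x}_L\|\le c_r$ of [1]. We stack the followers' states in $\mathbf x\in\mathbb R^{np}$ and define the disagreement $\boldsymbol\delta=\mathbf x-\mathbf 1\otimes\mathbf x_L$.

**Problem 1.** Bound $\|\boldsymbol\delta(t)\|$, and its limit superior, under the controller below. The leader may be heard by all followers or by only some of them.

## III. CONTROL DESIGN

### a) Design of Control Law

A hat denotes the last broadcast value. The controller of [1], with the edge weights displayed, is

$$
\dot{\mathbf x}_i=-\sum_{j=1}^n w_{ij}(\hat{\mathbf x}_i-\hat{\mathbf x}_j)-\alpha m_i(\hat{\mathbf x}_i-\hat{\mathbf x}_L). \tag{3}
$$

The sampling errors are $\mathbf e_i=\hat{\mathbf x}_i-\mathbf x_i$, stacked in $\mathbf e$, and $\mathbf e_L=\hat{\mathbf x}_L-\mathbf x_L$. Every robot, including the leader, broadcasts at time $0$ and whenever the norm of its error reaches a threshold $g(t)$. This is the rule used in the proof and experiments of [1].

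**Assumption 1.** The function $g:[0,\infty)\to(0,\infty)$ is continuous and bounded.

At an event time we let the hat denote the old value. Thus $\|\mathbf e_i(t)\|\le g(t)$ and $\|\mathbf e_L(t)\|\le g(t)$ at all times.

Just after an event all errors are strictly below the threshold, so by continuity the next event comes strictly later. The motion is therefore defined, event by event, on an interval $[0,T^*)$. Here $T^*$ is the limit of the event times, or $\infty$ if there are finitely many.

Set

$$
\kappa=\sqrt n\,\|\mathbf A\|+\alpha\|\mathbf M\mathbf 1\|,\qquad b(t)=\kappa g(t)+\sqrt n\,c_r .
$$

Since $\mathbf L\mathbf 1=\mathbf 0$, the followers' velocity (3) is

$$
\mathbf A(\hat{\mathbf x}-\mathbf 1\otimes\hat{\mathbf x}_L)=\mathbf A\boldsymbol\delta+\mathbf r,\qquad
\mathbf r=\mathbf A\mathbf e+\alpha(\mathbf M\mathbf 1)\otimes\mathbf e_L,\qquad \|\mathbf r\|\le\kappa g. \tag{4}
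$$

For $0<t<T^*$ and all small $h>0$, this velocity is constant on $(t-h,t]$. Hence, exactly,

$$
\boldsymbol\delta(t)-\boldsymbol\delta(t-h)=h\mathbf A\boldsymbol\delta(t)+h\mathbf z,\qquad \|\mathbf z\|\le b(t), \tag{5}
$$

where $\mathbf z=\mathbf r(t)-\mathbf 1\otimes\big(\mathbf x_L(t)-\mathbf x_L(t-h)\big)/h$. This is the backward Euler step. It holds whether or not $t$ is an event time.

### b) Stability Analysis

**Theorem 1.** *Let Assumption 1 and (2) hold, and suppose that $\gamma:=-\mu(\mathbf A)>0$. Then $T^*=\infty$, and for all $t\ge0$,*

$$
\|\boldsymbol\delta(t)\|\le R(t):=e^{-\gamma t}\|\boldsymbol\delta(0)\|+\int_0^te^{-\gamma(t-s)}b(s)\,ds. \tag{6}
$$

*In particular, with $\bar g(t)=\max_{[0,t]}g$ and $g_\infty=\limsup_{t\to\infty}g(t)$,*

$$
\|\boldsymbol\delta(t)\|\le e^{-\gamma t}\|\boldsymbol\delta(0)\|+\big(\kappa\bar g(t)+\sqrt n\,c_r\big)\frac{1-e^{-\gamma t}}{\gamma}, \tag{7}
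$$

$$
\limsup_{t\to\infty}\|\boldsymbol\delta(t)\|\le\epsilon:=\frac{\kappa g_\infty+\sqrt n\,c_r}{\gamma}. \tag{8}
$$

*Proof:* Fix $T<T^*$, and let $t$ maximize the continuous function $\varphi=\|\boldsymbol\delta\|-R$ on $[0,T]$. We show that $\varphi(t)\le0$. Since $\varphi(0)=0$, we may assume $t>0$. Rewrite (5) as

$$
2\boldsymbol\delta(t)=\boldsymbol\delta(t-h)+(\mathbf I+h\mathbf A)\boldsymbol\delta(t)+h\mathbf z .
$$

The triangle inequality and (1) give the first line below, and $\dot R=-\gamma R+b$ gives the second:

$$
\begin{aligned}
(1+\gamma h)\|\boldsymbol\delta(t)\|&\le\|\boldsymbol\delta(t-h)\|+hb(t)+o(h),\\
(1+\gamma h)R(t)&=R(t-h)+hb(t)+o(h).
\end{aligned}
$$

Subtracting, and using the maximality of $\varphi(t)$, we get

$$
\gamma h\,\varphi(t)\le\varphi(t-h)-\varphi(t)+o(h)\le o(h).
$$

Thus $\varphi(t)\le0$, which proves (6) on $[0,T^*)$.

Bounding $g(s)$ by $\bar g(t)$ in (6) gives (7). So $\boldsymbol\delta$ is bounded, and Section III.d deduces from this alone that $T^*=\infty$. For (8), let $\eta>0$ and choose $t_1$ with $b\le\gamma(\epsilon+\eta)$ on $[t_1,\infty)$. The integral in (6) over $[t_1,t]$ is at most $\epsilon+\eta$, and the rest of $R(t)$ tends to zero. ∎

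**Remark 1.** Formula (8) is the convergence radius of [1], with the threshold taken in the limit. For constant or nondecreasing $g$, formula (7) is exactly the transient bound of [1]. That paper writes $g(t)$ in place of $\bar g(t)$ for every threshold, having moved $g$ outside an integral. The resulting inequality is false in general (Section IV.b).

For the thresholds $g(t)=c_0+c_1e^{-\gamma t}$ used in the experiments of [1], (6) becomes

$$
\|\boldsymbol\delta(t)\|\le\big(\|\boldsymbol\delta(0)\|+\kappa c_1t\big)e^{-\gamma t}+\epsilon\,(1-e^{-\gamma t}),\qquad \epsilon=\frac{\kappa c_0+\sqrt n\,c_r}{\gamma}.
$$

We do not decide whether the uncorrected inequality happens to hold for this particular family.

**Remark 2.** The route through [7]–[9] first derives a differential inequality for $\|\boldsymbol\delta\|$ and then needs a lemma to integrate it across events. Its Euclidean shortcut, differentiating $\|\boldsymbol\delta\|^2$, also needs the quadratic-form formula for $\mu$ and a device for the zeros of $\boldsymbol\delta$ in order to reach (6). None of these steps occurs above. Beyond (1) and (5), we used only the triangle inequality and the existence of a maximum. The proof therefore works in any norm, provided $\mu$ and the bound on $\mathbf z$ refer to that norm.

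### c) Estimation of Logarithmic Norm

It is argued in [1] that $\mu(\mathbf A)<0$ for every acyclic graph rooted at the leader. This can fail in the Euclidean norm (Section IV.c), but Remark 2 supplies a substitute. That reachability suffices for tracking is known for related controllers [3], [4]. The weights below are an explicit instance of a standard property of M-matrices [12].

Call the leader vertex $0$ and put $w_{i0}=\alpha m_i$. Suppose every follower $i$ is reachable from $0$, and let $\ell_i$ be the number of edges in a shortest path, with $\ell_0=0$. Let $w$ be the smallest positive weight, and set

$$
d_i=\sum_{j=0}^nw_{ij},\qquad d=\max_id_i,\qquad \theta=\frac{w}{2d},\qquad q_i=1-\theta^{\ell_i}.
$$

Then $q_0=0$, and $\mathbf q=(q_1,\dots,q_n)^\top$ has entries in $[\tfrac12,1)$.

**Corollary 1.** *Let Assumption 1 and (2) hold, and let every follower be reachable from the leader. Then $\gamma_q:=\min_i(\mathbf H\mathbf q)_i/q_i$ is positive, $T^*=\infty$, and*

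$$
\limsup_{t\to\infty}\ \max_i\|\mathbf x_i(t)-\mathbf x_L(t)\|\le\frac{4d\,g_\infty+2c_r}{\gamma_q}.
$$

*Proof:* Each follower $i$ has an in-neighbor at distance $\ell_i-1$, so

$$
(\mathbf H\mathbf q)_i=\sum_{j=0}^nw_{ij}\big(\theta^{\ell_j}-\theta^{\ell_i}\big)\ge\theta^{\ell_i-1}(w-d\theta)>0 .
$$

Use the norm $\|\mathbf v\|_q=\max_i\|\mathbf v_i\|/q_i$ on $\mathbb R^{np}$. For $0<h\le1/d$, the matrix $\mathbf I-h\mathbf H$ has nonnegative entries. Hence

$$
\|\mathbf I+h\mathbf A\|_q=\max_i\frac{q_i-h(\mathbf H\mathbf q)_i}{q_i}=1-h\gamma_q .
$$

Block $i$ of $\mathbf r$ is $-\sum_{j=0}^nw_{ij}(\mathbf e_i-\mathbf e_j)$, where $\mathbf e_0=\mathbf e_L$. Therefore $\|\mathbf z\|_q\le4d\,g(t)+2c_r$ in (5). The proof of Theorem 1 now applies with this bound in place of $b$ and with $\gamma_q$ in place of $\gamma$. Finally, $\max_i\|\boldsymbol\delta_i\|\le\|\boldsymbol\delta\|_q$. ∎

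### d) Exclusion of Zeno Behavior

Suppose $\boldsymbol\delta$ is bounded on $[0,T^*)$. By (2), (4) and Assumption 1, all robots then have speed at most some $V>0$. If $s<t$ are consecutive broadcasts of one robot, it has been displaced by $g(t)$ between them, so

$$
t-s\ge g(t)/V .
$$

If $T^*$ were finite, $g$ would have a positive minimum on $[0,T^*]$. Each robot would then broadcast only finitely often before $T^*$, a contradiction. Thus $T^*=\infty$. When $\inf g>0$, the same inequality gives a uniform minimum inter-event time. No physical speed limit on the followers is assumed.

## IV. ANALYTICAL EXAMPLES

Three exact computations justify the corrections made above. In the first two, take

$$
n=p=\alpha=m_1=1,\qquad x_L\equiv0,\qquad x_1(0)=1 .
$$

Then $\dot x_1=-\hat x_1$, $\gamma=1$ and $\kappa=2$.

*a) Exact Convergence Can Fail:* Let $g\equiv2$. The follower moves from $1$ to $-1$ at unit speed, broadcasts, and returns to $1$. This repeats with period $4$. All hypotheses of Theorem 1 hold, yet $\delta(t)$ does not tend to zero.

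*b) The Current Threshold Does Not Bound the Transient:* Let $g=3$ on $[0,3]$, let it decrease linearly to $1/4$ at $t=3.1$, and keep it constant afterwards. The first event after time $0$ occurs at $t=3$, where $x_1=-2$. On $(3,3.1]$ the sampling error has size $2(t-3)\le0.2<g(t)$, so there is no further event. Thus $|\delta(3.1)|=1.8$. However, with $g(t)$ in place of $\bar g(t)$, the right side of (7) at $t=3.1$ is at most $1$ for every $c_r\le1/2$.

*c) Acyclicity Does Not Give a Negative Euclidean Logarithmic Norm:* Take $p=1$ and the path $0\to1\to2$, with $\alpha=1$ and $w_{21}=5$. Then

$$
\mathbf A=\begin{pmatrix}-1&0\\5&-5\end{pmatrix}.
$$

The unit vector $\mathbf v=(2,1)^\top/\sqrt5$ gives $\|\mathbf I+h\mathbf A\|\ge\mathbf v^\top(\mathbf I+h\mathbf A)\mathbf v=1+h/5$. So $\mu(\mathbf A)\ge1/5$. Corollary 1 still applies to this network.

## V. CONCLUSION

For a reference of bounded speed and a positive, continuous, bounded threshold, the tracking theorem of [1] follows from one backward step taken at a maximum. The argument needs only the definition of the logarithmic norm. It keeps the original radius and yields a valid transient bound for decreasing thresholds. After a change of norm, it also covers every network whose followers are reachable from the leader.

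## REFERENCES

[1] J. D. Pabon, G. A. Cardona, N. I. Ospina, J. Calderon, and E. Mojica-Nava, "Event-triggered control for weight-unbalanced directed robot networks," arXiv:2108.09609, 2021.

[2] G. S. Seyboth, D. V. Dimarogonas, and K. H. Johansson, "Event-based broadcasting for multi-agent average consensus," *Automatica*, vol. 49, no. 1, pp. 245–252, 2013.

[3] Y. Cheng and V. Ugrinovskii, "Event-triggered leader-following tracking control for multivariable multi-agent systems," *Automatica*, 2016; arXiv:1603.04125.

[4] A. K. Gkesoulis, H. E. Psillakis, G. C. Karras, and C. P. Bechlioulis, "Prescribed performance leader-following consensus with event-based broadcasting," arXiv:2608.04743, 2026.

[5] G. Dahlquist, "Stability and error bounds in the numerical integration of ordinary differential equations," *Kungl. Tekn. Högsk. Handl. Stockholm*, no. 130, 1959.

[6] S. M. Lozinskii, "Error estimate for numerical integration of ordinary differential equations. I," *Izv. Vysš. Učebn. Zaved. Matematika*, no. 5(6), pp. 52–90, 1958.

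[7] W. A. Coppel, *Stability and Asymptotic Behavior of Differential Equations*. Heath, 1965.

[8] C. A. Desoer and H. Haneda, "The measure of a matrix as a tool to analyze computer algorithms for circuit analysis," *IEEE Trans. Circuit Theory*, vol. 19, no. 5, pp. 480–486, 1972.

[9] A. Davydov, S. Jafarpour, and F. Bullo, "Non-Euclidean contraction theory for robust nonlinear stability," arXiv:2103.12263.

[10] G. Söderlind, "The logarithmic norm. History and modern theory," *BIT Numerical Mathematics*, vol. 46, pp. 631–652, 2006.

[11] W. Walter, *Differential and Integral Inequalities*. Springer, 1970.

[12] A. Berman and R. J. Plemmons, *Nonnegative Matrices in the Mathematical Sciences*. SIAM, 1994.
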